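# Regret Analysis of Distributed Online LQR Control without a Stabilizing Controller: A Near-Linear Bandwidth Threshold on Large Expanders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for the distributed online linear quadratic regulator (LQR) with unknown dynamics give every agent a stabilizing controller and let links carry entire matrices. We ask how far both assumptions can be relaxed at once. Consider $m$ copies of an unknown $d$-dimensional linear system with standard Gaussian noise and $\|A\|,\|B\|\le\vartheta$, where $\vartheta>1$ is fixed. Links carry $b$ bits per round, and no stabilizing controller is given.

We first prove a cut-set lower bound. If a set $S$ of agents receives at most $(1-\epsilon)|S|d\log_2\vartheta$ bits per round, then some fully actuated system forces regret exponential in $d/|S|$ on one of them. This holds even if all other agents know the dynamics.

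We then give an algorithm for strongly controllable systems with at most $d$ inputs and fixed controllability and stability parameters. On any known network with a constant spectral gap and a large enough polynomial number of agents, $b=d^{1+\epsilon}$ gives every agent expected regret $d^{O(\log\log d)}T^{2/3}\log T$ against oblivious costs of bounded trace. The prefactor is polynomial when $B$ is known and has a bounded inverse. On such networks with bounded degree, the bandwidth needed to avoid exponential regret therefore has exponent exactly one in $d$, although a model has $d^2$ entries.

## I. Introduction

Online LQR studies the control of a linear time-invariant (LTI) system whose quadratic costs are revealed sequentially [2]. Chang and Shahrampour [1] considered a network of identical unknown LTI systems, where each agent observes only part of the cost. They proved that every agent can achieve regret $O(T^{2/3}\log T)$.

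Their guarantee rests on two resources. (I) Every agent starts with a strongly stable controller. (II) Neighbors exchange matrices with at least $d^2$ real entries in a single round. An isolated agent cannot give up (I) without suffering regret exponential in $d$ [6]. A network of identical plants could avoid this by running experiments in parallel. However, the plants diverge while the results are in transit, so the price of removing (I) depends on how much of (II) remains.

One might expect the requirement to be nearly $d^2$ bits per round, since a model or a feedback gain has that many entries. We show that, on large bounded-degree expanders, the correct exponent is one.

- **Lower bound (Theorem 2).** On any graph, a set $S$ that receives at most $(1-\epsilon)d\log_2\vartheta$ bits per member per round has worst-case regret exponential in $d/|S|$. The hard systems have a known invertible $B$ and known constant costs.
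- **Construction (Theorem 3).** For strongly controllable systems with fixed parameters and at most $d$ inputs, $d^{1+\epsilon}$ bits per link remove the exponential for all agents simultaneously. This requires a known network with a constant spectral gap and a large enough polynomial number of agents.

In the construction, the network acts as a shared feedback law until a model has had time to spread. Each agent submits its state and receives its input, and all inputs are computed together by Walsh–Hadamard convolutions. The proofs are in the Appendix (Section VI).

### A. Related Literature

**(1) Distributed Online Control:** The algorithm of [1] builds on the semidefinite programming (SDP) approach of Cohen et al. [2]. Later work treats adversarial disturbances [3] and spectral filtering [4]. For one agent, Cassel et al. [5] obtain $\tilde O(\sqrt T)$ regret. The results for unknown dynamics in [1], [3], [5] all assume a stable plant or a given stabilizing controller. Our subject is the dependence on dimension without that assumption, and we do not optimize the dependence on $T$.

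**(2) Learning to Stabilize:** The closest result is by Chen and Hazan [6]. For an isolated agent, they prove a $2^{\Omega(d)}$ lower bound and, for fixed system parameters, a $2^{O(d\log d)}$ bound on the start-up cost. We use their idea of tracking the part of the state that lies outside the span of earlier states. Hu et al. [7] reduce the cost when there are few unstable modes. Learning from several trajectories is studied in [8], [9], with all data available at one location. We know of no earlier bounds on the start-up cost under link constraints.

**(3) Control with Limited Data Rates:** The data-rate theorem [10], [11] concerns a channel between sensor and actuator. For the plants in our lower bound, its critical rate is $d\log_2\vartheta$. That theorem does not apply here, since each agent sees its state exactly and can eventually stabilize itself with no channel at all. We find that the same rate governs the transient. Han et al. [13] study how the number of bits used in online LQR scales with $T$. Our shrinking quantizer follows [12].

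**(4) Communication for Matrix Products:** Lotti and Romani [14] showed that a $d\times d$ matrix can be applied to polynomially many vectors with $d^{1+\epsilon}$ multiplications per vector. We need a version with a simple communication pattern, and we derive one with the simultaneous triple product method of Cohn et al. [15]. Fast matrix multiplication was used to save communication in [16]. Our routing argument follows the random-path method of [17], [18].

## II. Preliminaries and Problem Formulation

### A. Notation

| Symbol | Meaning |
|---|---|
| $[n]$ | $\{1,\dots,n\}$ |
| $\lVert\cdot\rVert$ | Euclidean or spectral norm |
| $X\bullet Y$ | $\mathrm{Tr}(X^\top Y)$ |
| $\Pi_{\mathcal U}$ | Orthogonal projection onto $\mathcal U$ |
| $e_a$ | The $a$-th coordinate vector |
| $\log$ | Natural logarithm |

### B. Distributed Online LQR Control over Finite-Rate Links

Agent $i\in[m]$ controls the system
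$$x_{i,t+1}=Ax_{i,t}+Bu_{i,t}+w_{i,t},\qquad x_{i,1}=0.$$
Here $x_{i,t}\in\mathbb R^d$, $u_{i,t}\in\mathbb R^k$, $d\ge2$ and $k\le d$. The noises $w_{i,t}\sim\mathcal N(0,I)$ are independent, and $\Theta=[A\ B]$ is unknown.

In round $t$, the agent sees $x_{i,t}$ and the messages sent to it in round $t-1$. It chooses $u_{i,t}$, observes $Q_{i,t},R_{i,t}\succeq0$, and sends new messages. The cost matrices have trace at most $C$ and are fixed in advance.

**Regret Definition:** As in [1], let $Q_t=\sum_iQ_{i,t}$ and $R_t=\sum_iR_{i,t}$, and define
$$\mathrm{Regret}^j_T=\mathbb E\sum_{t=1}^T\big(x_{j,t}^\top Q_tx_{j,t}+u_{j,t}^\top R_tu_{j,t}\big)-\inf_KJ_T(K).$$
Here $J_T(K)$ is the same expected cost under the policy $u=Kx$. The infimum is over $(\kappa,\gamma)$-strongly stable gains.

**Network Structure:** The graph is the support of a symmetric doubly stochastic matrix $P$ whose second largest singular value is $\beta<1$. The agents know $P$ and $T$. Each directed link carries one string of exactly $b$ bits per round. Unlike [1], we restrict the length of messages and not their content, so sums of cost matrices may be sent. Put
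$$\ell=\Big\lceil\frac{\log(2m)}{1-\beta}\Big\rceil .$$
Since $|[P^t]_{ij}-1/m|\le\beta^t$, we have
$$\frac1{2m}\le[P^t]_{ij}\le\frac3{2m}\qquad\text{for all }t\ge\ell.\tag{1}$$
In particular, the diameter is at most $\ell$.

### C. Strong Stability and Strong Controllability

**Definition 1** ([2]). A gain $K$ is $(\kappa,\gamma)$-strongly stable if $\|K\|\le\kappa$ and $A+BK=HLH^{-1}$, where $\|L\|\le1-\gamma$ and $\|H\|\|H^{-1}\|\le\kappa$. The system is $(p,\kappa)$-strongly controllable if $G=[B\ AB\ \cdots\ A^{p-1}B]$ satisfies $GG^\top\succeq\kappa^{-1}I$.

Fix $\vartheta>1$, $\kappa\ge1$, $\gamma\in(0,1]$ and an integer $p\ge1$, all known to the agents. Let $\mathcal P$ be the class of $(p,\kappa)$-strongly controllable systems with $\|A\|,\|B\|\le\vartheta$ that have a $(\kappa,\gamma)$-strongly stable gain. No such gain is given. Hidden constants depend only on $\vartheta,\kappa,\gamma,p$ and $\epsilon$, unless stated otherwise.

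We use the following result only to handle exceptionally large noise. It comes from Phases 1 and 2 of Algorithm 1 in [6], with the recovered gain applied from then on.

**Lemma 1** ([6]). *There is a deterministic single-agent controller with the following property on every system in $\mathcal P$. If the initial state and all disturbances have norm at most $1$, then all states and inputs have norm at most $\Gamma=e^{O(d\log d)}$.*

### D. SDP Relaxation for LQR Control

Let $\nu=4\kappa^4/\gamma$. For an estimate $\hat\Theta$, we use the following version of the feasible set in [2]:
$$\mathcal S=\{\Sigma:\ 0\preceq\Sigma\preceq\nu I,\ \ \Sigma_{xx}=\hat\Theta\Sigma\hat\Theta^\top+I\}.$$
The *policy of $\Sigma$* plays $u=Kx+V^{1/2}\zeta$ with a fresh $\zeta\sim\mathcal N(0,I)$. Here $K=\Sigma_{ux}\Sigma_{xx}^{-1}$ and $V=\Sigma_{uu}-K\Sigma_{xx}K^\top$.

## III. Algorithm and Theoretical Results

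### A. Algorithm

For the algorithm we may assume $\vartheta\ge2$, since increasing $\vartheta$ enlarges $\mathcal P$. Let $\lambda=\ell$ if $p=1$ and $B$ is known, and let $\lambda=\ell\log\ell$ otherwise. Set
$$n=pk,\qquad g=p\vartheta^p,\qquad s=c_1\ell,\qquad\eta=\vartheta^{-2s},$$
$$\omega^2=c_4(d\log d+\lambda+\log T),\qquad\Lambda=\omega T^{1/3}\vartheta^{4s}.$$
The integer constants $c_1,\dots,c_4$ are chosen large enough, in that order. Note that $d\le n\le pd$ and $\|G\|\le g$. The map $\mathrm{rd}$ rounds entries to multiples of $\eta/n$.

The agents are divided into teams, as specified in Lemma 8. Each team has $n$ *holders*. A team stores a matrix by giving its $a$-th column to the $a$-th holder.

**Algorithm 1: Distributed Online LQR Control without a Stabilizing Controller**

1. **Probing.** For $h\in[p]$ and $a\in[k]$, holder $(h-1)k+a$ plays $\Lambda e_a$ in round 1. All other inputs are zero until Step 3. The holder divides its states in rounds $h+1$, $h+2$ and $h+s+1$ by $\Lambda$. These estimate its columns of $G$, $AG$ and $A^sG$. Let $\hat G$ and $\hat D$ be the estimates of $G$ and $A^sG$ after applying $\mathrm{rd}$.

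2. **Inversion.** Starting from $Z_0=\mathrm{rd}(\hat G^\top/g^2)$, each team performs $\lceil\log_2(4\kappa g^2s\log\vartheta)\rceil$ Newton–Schulz steps
$$Z_{i+1}=\mathrm{rd}(2Z_i-Z_i\hat GZ_i).$$
Call the result $Z$. If $p=1$ and $B$ is known, take $Z=\mathrm{rd}(B^{-1})$ instead. The team then computes $M=Z\hat DZ$, finishing in a predetermined round $t_0$.

3. **Feedback through the network.** From round $t_0$, time is divided into epochs $e=0,1,\dots$ of length $s$. Put
$$X_0=2\Lambda\vartheta^{t_0},\qquad X_{e+1}=X_e/2+\vartheta^s\omega.$$
In the first round $t$ of epoch $e$, each agent rounds its state to a vector $\tilde x$ with entries in $\frac{X_e}{4d\vartheta^s}\mathbb Z$. It obtains $M\tilde x$ from the network and plays zero, except for
$$(u_{t+s-1};\dots;u_{t+s-p})=-M\tilde x.$$
Meanwhile, the first team broadcasts its estimates of $G$ and $AG$, rounded to multiples of $\eta T^{-1/3}/n$. Call them $G'$ and $D'$. Everyone sets $\hat A=D'(G')^\dagger$ and takes $\hat B$ to be the first block of $G'$. Let $T_s$ be the first epoch boundary after the broadcast ends.

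4. **Online learning.** From round $T_s$, use blocks of length $\tau=c_2\ell d\lceil T^{1/3}\rceil$. In each block, all agents play the policy of a common $\Sigma\in\mathcal S$. Each agent rounds its block sum of $\mathrm{diag}(Q_{i,t},R_{i,t})$ to multiples of $C/d^2$. During the next block, these sums are added along a breadth-first tree and the total is broadcast. Two copies of projected online gradient descent choose $\Sigma$, one for odd blocks and one for even blocks.

5. **Safeguard.** Overflowing words and undefined quantities are replaced by zero. An agent leaves Steps 1–4 if its state or prescribed input has norm above $\bar X=\omega T^{1/3}e^{c_3\lambda}$. It then runs the controller of Lemma 1, scaled by $\omega'=\max\{\bar X,\|x\|\}$, where $x$ is its current state. It restarts in the same way whenever its state or prescribed input has norm above $\Gamma\omega'$.

### B. Theoretical Results: Regret Bounds

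**Theorem 2 (Cut-set lower bound).** *Let $\vartheta>1$, $\epsilon\in(0,1)$ and $c_0=\epsilon(1-\vartheta^{-\epsilon/2})/8$. Take $k=d$, $B=\vartheta I$, $Q_{i,t}=(C/d)I$ and $R_{i,t}=0$, all known to the agents. Let $S\subseteq[m]$ be nonempty, and let $t$ be an integer with $2\le t\le c_0d/|S|$.*

*Consider any randomized algorithm in which $S$ reads, on a fixed schedule, at most*
$$(1-\epsilon)\,|S|\,d\,(t-2)\log_2\vartheta$$
*of the bits sent from outside $S$ in rounds $1,\dots,t-2$. Put $\Psi=\frac\epsilon4\vartheta^{\epsilon(t-3)/2}$. Then there is an orthogonal matrix $O$ such that, for $A=\vartheta O$ and $T\ge t$,*
$$\frac1{|S|}\sum_{j\in S}\mathrm{Regret}^j_T\ge mC(\Psi-1)$$
*and*
$$\Pr\Big(\max_{j\in S}\|x_{j,t}\|^2\ge d\Psi/2\Big)\ge1-2^{-d|S|/4}.$$
*This remains true if the agents in $S$ pool their observations instantly and all other agents know $A$.*

These systems belong to $\mathcal P$ for every $p,\kappa,\gamma$, because $K=-O$ gives $A+BK=0$.

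**Theorem 3 (Upper bound).** *Fix $\epsilon\in(0,1)$ and the parameters of $\mathcal P$. There are constants $\alpha$ and $c$ with the following property. Suppose that $T\ge2$ and*
$$m\ge d^\alpha,\qquad b\ge c\,\ell\,(d^{1+\epsilon}+\ell).$$
*Then Algorithm 1 respects the link constraints. For every system in $\mathcal P$, every cost sequence as in Section II-B and every agent $j$, it achieves*
$$\mathrm{Regret}^j_T\le mC\,e^{c\lambda}\,T^{2/3}\log T.$$

**Remark 1.** Our exponent $\alpha$ is exponential in $1/\epsilon$. The construction locates the limit of what communication permits and is not meant as a practical design.

### C. Key Technical Challenges in the Proof

In the lower bound, a message may depend on all of $A$. This destroys the conditional rotational invariance used in [6]. We restore the invariance by fixing the incoming bit string and then summing over all strings. For the sum to be small, an isolated agent must stay small for $t$ rounds with probability only about $\vartheta^{-dt}$. Lemma 5 obtains this rate from negative moments of order close to $d$.

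In the upper bound, all agents need matrix–vector products at the same time. An agent that handles $W$ words can contribute only $O(W^{3/2})$ of the scalar products in the usual multiplication formula [19]. That formula therefore needs $\Omega(d^{4/3})$ words per agent, however many agents there are. Lemmas 7 and 8 avoid this barrier. The resulting delay is offset by measuring the $s$-step response of the plant directly.

## IV. Examples of Networks

Let $k=d$. Let $\mathcal R$ be the minimax value of $\max_j\mathrm{Regret}^j_T/(mC)$ over systems in $\mathcal P$ and cost sequences.

**Corollary 4 (Expanders).** *Fix $\epsilon\in(0,1)$, a degree bound $\Delta$ and $\beta_0<1$. There is $\alpha$ such that the following holds for every fixed $\alpha'\ge\alpha$. Suppose that the degrees are at most $\Delta$, $\beta\le\beta_0$, $d^\alpha\le m\le d^{\alpha'}$ and $d\le T\le d^{\alpha'}$. As $d\to\infty$, with constants depending on all the fixed parameters:*

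1. *If $b\le(1-\epsilon)d\log_2(\vartheta)/\Delta$, then $\mathcal R\ge e^{\Omega(d)}$, even if $p=1$ and $B$ is known.*
2. *If $b\ge d^{1+\epsilon}$, then $\mathcal R\le d^{O(\log\log d)}$. If also $p=1$ and $B$ is known, then $\mathcal R\le d^{O(1)}$.*

*Proof.* For the first claim, apply Theorem 2 to one agent with $t=\lfloor c_0d\rfloor$. For the second, apply Theorem 3 with $\epsilon/2$, noting that $\ell=O(\log d)$. ∎

**Example 1 (Cycles).** The experiments in [1] use a cycle. Take an arc $S$ with $\min\{m,\lceil4b/(d\log_2\vartheta)\rceil\}$ agents. Either $S$ is the whole cycle, or it receives $2b\le\frac12|S|d\log_2\vartheta$ bits per round. For $T\ge d$ and $1\le b=o(d^2)$, Theorem 2 gives
$$\mathcal R\ge\exp\big(\Omega(\min\{d,\ d^2/b\})\big)$$
for every $m$. Thus the bandwidth that suffices on an expander leaves regret $\exp(\Omega(d^{1-\epsilon}))$ on a cycle.

**Remark 2 (The plants are held in check before any agent can name a gain).** In Corollary 4, let $b=\lceil d^{1+\epsilon}\rceil$. Algorithm 1 keeps all states below $\bar X=e^{o(d)}$ with probability $1-o(1)$.

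Suppose that an agent names a gain $K$ in a fixed round $t_1\le c'd^{1-\epsilon}$, where $c'$ is a small constant. Let it then ignore all messages and play $u=Kx$. It has read at most $\Delta bt_1$ bits. Theorem 2 therefore gives a system on which its state reaches $e^{\Omega(d)}$ within $d$ rounds, with probability $1-o(1)$. Hence, for any $\kappa_0=e^{o(d)}$ and any $\gamma_0$, the gain $K$ is $(\kappa_0,\gamma_0)$-strongly stable for that system with probability only $o(1)$.

## V. Conclusion

We studied distributed online LQR without an initial stabilizing controller. For strongly controllable systems with fixed parameters on large bounded-degree expanders, exponential regret is unavoidable below a bandwidth linear in $d$ and disappears at $d^{1+\epsilon}$. We do not know whether $O(d)$ bits suffice, or whether the factor $\log\log d$ can be removed when $B$ is unknown. The upper bound also remains open for systems that are only stabilizable.

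## VI. Appendix

The appendix has four parts.

1. Section VI-A proves the lower bound.
2. Section VI-B gives the protocol for simultaneous matrix–vector products.
3. Section VI-C analyzes Steps 1–3.
4. Section VI-D analyzes Steps 4 and 5 and proves Theorem 3.

### A. Lower Bound for a Set of Agents

**Lemma 5.** *Let $A=\vartheta O$ with $O$ Haar distributed on the orthogonal group, and let $B=\vartheta I$. Suppose that $\sigma$ agents pool their observations and receive no outside information. Let $t\ge2$ and $r\ge1$ be integers with $d_0:=d-2\sigma t>2r$. Then*
$$\mathbb E\prod_{i=1}^\sigma\|x_{i,t}\|^{-2r}\le\Big[(d_0-2r)\Big(\vartheta^2\,\frac{d_0-2r}{d-2r}\Big)^{t-2}\Big]^{-\sigma r}.$$

*Proof.* List the states from round 2 onward as $z_{(t'-2)\sigma+i}=x_{i,t'}$. Then
$$z_{a+\sigma}=\vartheta Oz_a+v_a,$$
where $v_a$ collects the input and noise terms. The input in $v_a$ depends only on the random seeds and on states with index below $a+\sigma$.

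Let $\mathcal F_a$ be generated by the seeds, all noises and $Oz_1,\dots,Oz_{a-1}$. By induction, $z_1,\dots,z_{a+\sigma-1}$ and $v_a$ are $\mathcal F_a$-measurable. Put
$$\mathcal V_a=\mathrm{span}(z_1,\dots,z_{a-1}),\qquad y_a=\mathrm{dist}(z_a,\mathcal V_a).$$

Given $\mathcal F_a$, the restriction of $O$ to $\mathcal V_a^\perp$ is a uniformly random isometry onto $\mathcal W=(O\mathcal V_a)^\perp$. This also follows by induction. Each step reveals the image of one already determined vector, which leaves a uniform isometry on its orthogonal complement. Consequently,
$$z_{a+\sigma}=v_a'+\vartheta y_a\xi,$$
where $v_a'$ is $\mathcal F_a$-measurable and $\xi$ is conditionally uniform on the unit sphere of $\mathcal W$.

For $a\le(t-2)\sigma$, define the $\mathcal F_a$-measurable subspace
$$\mathcal U=\mathcal W\cap\big(\mathcal V_{a+\sigma}+\mathrm{span}(v'_a)\big)^\perp .$$
Its dimension is at least $d-(a-1)-(a+\sigma)\ge d_0$. With $\phi_a=\|\Pi_{\mathcal U}\xi\|^2$, we have
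$$y_{a+\sigma}^2\ge\|\Pi_{\mathcal U}z_{a+\sigma}\|^2=\vartheta^2y_a^2\phi_a.\tag{2}$$
In particular, all these distances are positive almost surely. The variable $\phi_a$ is $\mathcal F_{a+1}$-measurable and has a conditional beta distribution. Its negative moment is
$$\mathbb E[\phi_a^{-r}\mid\mathcal F_a]=\prod_{i=1}^r\frac{\dim\mathcal W-2i}{\dim\mathcal U-2i}\le\Big(\frac{d-2r}{d_0-2r}\Big)^r.\tag{3}$$

It remains to treat $y_1,\dots,y_\sigma$, which are $\mathcal F_1$-measurable. The first inputs depend only on the seeds. Given the seeds and $z_1,\dots,z_{i-1}$, the variable $y_i^2$ is therefore noncentral chi-square with at least $d_0$ degrees of freedom. It stochastically dominates $\chi^2_{d_0}$, and
$$\mathbb E(\chi^2_{d_0})^{-r}=\prod_{i=1}^r(d_0-2i)^{-1}.$$
Hence $\mathbb E\prod_{i\le\sigma}y_i^{-2r}\le(d_0-2r)^{-\sigma r}$. The lemma follows from $\|z_a\|\ge y_a$ by iterating (2) and applying (3) successively. ∎

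***Proof of Theorem 2:*** Let $\sigma=|S|$ and $r=\lceil(1-\epsilon/2)d/2\rceil$, so that $r\ge d/4$. The assumption on $t$ implies $d\ge16/\epsilon$, and hence $d-2r\ge\epsilon d/4$. Using $\sigma t\le c_0d$, we get
$$\frac{d_0-2r}{d-2r}=1-\frac{2\sigma t}{d-2r}\ge\vartheta^{-\epsilon/2},\qquad\frac{(1-\epsilon)d}{r}\le2-\epsilon.\tag{4}$$

Draw $O$ from Haar measure. The states in round $t$ depend on messages sent only in rounds $1,\dots,t-2$. By (4), the outside bits that $S$ reads from those rounds take at most $\vartheta^{(2-\epsilon)\sigma r(t-2)}$ values.

For each value, feed that fixed string to $S$ in place of the true messages. This defines an algorithm covered by Lemma 5. On every outcome, the real states of $S$ equal the states of one of these algorithms.

Let $Y=(\prod_{j\in S}\|x_{j,t}\|^2)^{1/\sigma}$. Summing Lemma 5 over the strings and using (4) gives
$$\mathbb EY^{-\sigma r}\le\vartheta^{(2-\epsilon)\sigma r(t-2)}\Big[\frac{\epsilon d}4\,\vartheta^{-\epsilon/2}\,\vartheta^{(2-\epsilon/2)(t-2)}\Big]^{-\sigma r}=(d\Psi)^{-\sigma r}.$$
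Fix an $O$ for which the conditional expectation obeys this bound. Markov's inequality gives $\Pr(Y<d\Psi/2)\le2^{-\sigma r}$, which proves the probability statement. Jensen's inequality and the AM–GM inequality give
$$\frac1\sigma\sum_{j\in S}\mathbb E\|x_{j,t}\|^2\ge\mathbb EY\ge d\Psi.$$

In every other round $t'\ge2$, the fresh noise ensures $\mathbb E\|x_{j,t'}\|^2\ge d$. The benchmark $K=-O$ has second moment exactly $d$ in every round after the first. Multiplying the difference by $mC/d$ proves the regret bound. ∎

### B. Simultaneous Matrix–Vector Products

**Lemma 6.** *Fix a pattern of word deliveries in which each agent sends at most $W$ words and receives at most $W$ words. It can be completed in $2\ell$ rounds with $O(W+\ell)$ words per link per round.*

*Proof.* Route each word from $i$ to $j$ along an independent $P$-walk of length $2\ell$, conditioned to end at $j$. Its $t$-th step uses the link $(v,v')$ with probability
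$$\frac{[P^{t-1}]_{iv}\,[P]_{vv'}\,[P^{2\ell-t}]_{v'j}}{[P^{2\ell}]_{ij}}.$$
By (1), this is at most $3[P^{t-1}]_{iv}$ for $t\le\ell$, and at most $3[P^{2\ell-t}]_{v'j}$ for $t>\ell$. Since $P$ is doubly stochastic, the expected load of any link in any step is at most $3W$.

For $x\ge18W$, the Chernoff bound shows that the load reaches $x$ with probability at most $2^{-x}$. There are at most $2\ell m^2$ link–step pairs. Some choice of paths therefore has all loads below $18W+\log_2(4\ell m^2)$. These paths are fixed in advance, so no headers are needed. ∎

Choose $q\ge e^{2/\epsilon}$ such that $q+1$ is a power of two. Let $\bar n=q^h$ be the least power of $q$ that is at least $n$.

**Lemma 7.** *There are a group $\mathbb G\cong\mathbb Z_2^\mu$ with $|\mathbb G|\le\bar n^{2q+\epsilon}$ and injective maps $\mathsf{mat},\mathsf{in},\mathsf{out}$ into $\mathbb G$ with the following property. For $a,a',a'',i,i',j,j'\in[\bar n]$ and $v,v'\in[\bar n^{2q-2}]$,*
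$$\mathsf{out}(a,v,i)+\mathsf{in}(a',v',j)=\mathsf{mat}(a'',i',j')\tag{5}$$
*holds if and only if $a=a'=a''$, $v=v'$, $i=i'$ and $j=j'$.*

*Proof.* First let $h=1$. Let $\mathbb H$ be the binary vector space with $q+1$ elements, and let $\mathbb H^*=\mathbb H\setminus\{0\}$. Take $\mathbb G=(\mathbb H\times\mathbb H)^q$. Regard $a$ as one of the $q$ positions, $i$ and $j$ as elements of $\mathbb H^*$, and $v$ as an element of $(\mathbb H^*\times\mathbb H^*)^{q-1}$. Define the maps as follows.

| Element | At position $a$ | At the other positions |
|---|---|---|
| $\mathsf{out}(a,v,i)$ | $(i,0)$ | $v$ |
| $\mathsf{in}(a,v,j)$ | $(0,j)$ | $v$ |
| $\mathsf{mat}(a,i,j)$ | $(i,j)$ | zero |

The maps are injective, and the "if" direction holds because $v+v=0$.

Conversely, suppose that (5) holds. Every second component of $\mathsf{in}$ is nonzero, so the left side is nonzero at position $a$. Every first component of $\mathsf{out}$ is nonzero, so the left side is also nonzero at position $a'$. The right side is nonzero only at $a''$. Thus $a=a'=a''$, and comparing entries gives the other equalities.

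For general $h$, take the $h$-fold direct product of the group and of the maps. Its order is $(q+1)^{2qh}\le e^{2h}\bar n^{2q}\le\bar n^{2q+\epsilon}$. ∎

**Lemma 8.** *Let $m\ge\bar n^{2q-1}$, and divide the agents as evenly as possible into $\lceil m/\bar n^{2q-2}\rceil$ teams. Suppose that each team stores an $n\times n$ matrix and each agent has a vector, all with $O(\ell)$-bit integer entries. Then every agent can obtain the product of its team's matrix with its own vector in $O(\ell)$ rounds, using $O(\ell(n^{1+\epsilon}+\ell))$ bits per link per round. The number of rounds does not depend on the word length.*

*Proof.* Each team has between $n$ and $\bar n^{2q-2}$ members. Pad all dimensions to $\bar n$ with zeros, and bundle the teams $\bar n$ at a time. There are $\lceil m/\bar n^{2q-1}\rceil\le2m/\bar n^{2q-1}$ bundles.

Within a bundle, let $M^a$ be the matrix of team $a$, and let $x^{a,v}$ be the vector of its member $v$. Define two arrays on $\mathbb G$ by
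$$f(\mathsf{mat}(a,i,j))=M^a_{ij},\qquad f'(\mathsf{in}(a,v,j))=x^{a,v}_j,$$
with zeros elsewhere. By Lemma 7,
$$(f*f')(\mathsf{out}(a,v,i))=\sum_jM^a_{ij}\,x_j^{a,v}.$$
Moreover, $f*f'=|\mathbb G|^{-1}\mathcal H(\mathcal Hf\cdot\mathcal Hf')$, where $\mathcal H$ is the Walsh–Hadamard transform with entries $\pm1$.

Split the $\mu=O(\log n)$ binary coordinates into $O(1)$ sets of size at most $\log_2n$. Then $\mathcal H$ factors into one pass for each set. A pass consists of independent transforms on disjoint sets of at most $n$ cells. In each pass, deal the transforms of all bundles evenly among the agents, with the same layout for both arrays. Each agent gets at most $2\bar n^{1+\epsilon}+n$ cells per array.

Loading the arrays, changing the layout between passes and delivering the outputs take $O(1)$ applications of Lemma 6 with $W=O(n^{1+\epsilon})$. The pointwise product is local. Each full transform increases magnitudes by a factor of at most $|\mathbb G|$, and $\log|\mathbb G|=O(\ell)$. Hence all words have $O(\ell)$ bits. ∎

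Since $\bar n<qpd$, the condition $m\ge d^\alpha$ implies the hypothesis of Lemma 8 for
$$\alpha=(2q-1)\big(1+\log_2(qp)\big).$$
It also gives $d\le e^\ell$, so polynomial factors in $d$ and $\ell$ are $e^{O(\ell)}$.

### C. Stabilization through the Network

Let $\mathcal E$ be the event that all noises $w_{i,t}$ and all samples $\zeta$ up to round $T$ have norm at most $\omega$. Let $\mathcal E_0\supseteq\mathcal E$ be the same event for the rounds before $T_s$. We ignore Step 5 until the end of the appendix. If the horizon ends before $T_s$, the sums below are truncated. Constants in error bounds involving $\eta$ do not depend on $c_1$.

**Lemma 9.** *On $\mathcal E_0$, Steps 1–3 use $O(\ell(d^{1+\epsilon}+\ell))$ bits per link per round and give $\|\hat\Theta-\Theta\|=O(\eta T^{-1/3})$. For every agent $j$,*
$$\sum_{t\le T_s}\|x_{j,t}\|^2+\sum_{t<T_s}\|u_{j,t}\|^2\le e^{O(\lambda)}\omega^2T^{2/3}.$$

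*Proof.* **(I) Probing.** The noise contributes at most $\vartheta^{s+p}\omega$ to each recorded state. For large $c_1$, each estimated matrix therefore has error at most
$$\sqrt n\,\vartheta^{s+p}\omega/\Lambda\le\tfrac12\eta T^{-1/3}.$$
Applying $\mathrm{rd}$ adds at most $\eta/2$. Thus $\|\hat G-G\|\le\eta$ and $\|\hat D-A^sG\|\le\eta$.

Similarly, $G'$ and $D'$ have errors at most $\eta T^{-1/3}$. Hence $G'$ has full row rank and $\|(G')^\dagger\|\le2\sqrt\kappa$. The identity $\hat A-A=(D'-AG')(G')^\dagger$ gives the claim about $\hat\Theta$.

**(II) Inversion.** Put $E_i=I-GZ_i$ and $\rho=1-1/(2\kappa g^2)$. For large $c_1$, we have $\|Z_0\|\le1$ and $\|E_0\|\le\rho$. The update gives
$$Z_{i+1}=Z_i(I+E_i)+N_i,\qquad E_{i+1}=E_i^2-GN_i,\qquad\|N_i\|\le\eta(1+\|Z_i\|^2).$$
Throughout the iteration, $2^i=O(s)$. Induction then yields
$$\|Z_i\|\le2^{i+1}-1,\qquad\|E_i\|\le\rho^{2^i}+(2^i-1)\eta'\le1,$$
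where $\eta'=O(s^2\eta)$ bounds every $\|GN_i\|$. The induction uses $\|N_i\|\le1$ and the fact that squaring is 2-Lipschitz on $[0,1]$.

At the last step, $\rho^{2^i}\le\eta$. So $\|Z\|=O(s)$, and $E=I-GZ$ has norm $O(s^3\eta)$. These bounds also hold for $Z=\mathrm{rd}(B^{-1})$. Since
$$GM=(I-E)A^s(I-E)+(I-E)(\hat D-A^sG)Z,$$
we obtain, for large $c_1$,
$$\|GM-A^s\|=O(s^3\vartheta^{-s})\le\tfrac14,\qquad\|M\|=O(s^2\vartheta^s).\tag{6}$$

A team multiplies two stored matrices with one call to Lemma 8, in which each holder submits its column of the right factor. It transposes a matrix with Lemma 6. All matrices involved are products of at most three rounded matrices, so their entries are $O(\ell)$-bit integers times a known scale. Hence $t_0=O(\lambda)$.

**(III) Feedback.** Up to round $t_0$, states have norm at most $\vartheta^{t_0}(\Lambda+\omega)\le X_0$. Suppose that $\|x_t\|\le X_e$ at the start of epoch $e$. Then $\tilde x$ is described by $O(\ell)$-bit integers, and $\|\tilde x-x_t\|\le\vartheta^{-s}X_e/8$. For large $c_1$, Lemma 8 delivers $M\tilde x$ within $s-p$ rounds. By (6),
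$$\|x_{t+s}\|\le\|(A^s-GM)x_t\|+\|GM\|\,\|x_t-\tilde x\|+\vartheta^s\omega\le X_{e+1}.$$
Within the epoch, (6) bounds all states and inputs by $\vartheta^{2s}X_e$.

The broadcast consists of $O(d^2(\ell+\log T))$ bits. Forwarding it over $\ell$ hops at $d\ell$ bits per round takes $O(\ell d\log T)$ rounds. Finally,
$$X_e\le2^{-e}X_0+2\vartheta^s\omega,\qquad X_0=e^{O(\lambda)}\omega T^{1/3}.$$
Summing the squared bounds and using $\log T=O(T^{2/3})$ completes the proof. ∎

### D. Bound of the Individual Regret

The analysis of Step 4 adapts the SDP arguments of [1], [2]. Write $L_t=\mathrm{diag}(Q_t,R_t)$.

**Lemma 10.** *On $\mathcal E_0$, let $\Sigma\in\mathcal S$, and let $F=A+BK$ for the gain $K$ of its policy. Then $\|F^i\|^2\le\nu(1-\frac1{2\nu})^i$. Suppose that this policy is played from round $t$, and let $Y_t$ denote the second moment matrix of the state, conditional on the history before Step 4. Then*
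$$\|Y_{t+i}-\Sigma_{xx}\|\le\nu\big(1-\tfrac1{2\nu}\big)^i\|Y_t-\Sigma_{xx}\|+O(T^{-1/3}).$$
*The expected cost in round $t+i$ differs from $L_{t+i}\bullet\Sigma$ by at most $O(mC)$ times this bound.*

*Proof.* Put $\Xi=\Theta\Sigma\Theta^\top-\hat\Theta\Sigma\hat\Theta^\top$. By Lemma 9, $\|\Xi\|\le\frac12T^{-1/3}$ for large $c_1$. Feasibility gives $I\preceq\Sigma_{xx}\preceq\nu I$, $\|K\|^2\le\nu$ and
$$F\Sigma_{xx}F^\top+BVB^\top=\Theta\Sigma\Theta^\top=\Sigma_{xx}-I+\Xi.$$
Thus $F\Sigma_{xx}F^\top\preceq(1-\frac1{2\nu})\Sigma_{xx}$, which proves the first claim.

Subtracting the last display from $Y_{t+1}=FY_tF^\top+BVB^\top+I$ gives
$$Y_{t+1}-\Sigma_{xx}=F(Y_t-\Sigma_{xx})F^\top+\Xi.$$
Unrolling this proves the second claim. For the last claim, the second moment of $(x_t;u_t)$ differs from $\Sigma$ by $[I;K](Y_t-\Sigma_{xx})[I;K]^\top$, and $\mathrm{Tr}(L_t)\le2mC$. ∎

***Proof of Theorem 3:*** The aggregation in Step 4 sends $O(d^2(\ell+\log T))$ bits over at most $2\ell$ hops. It therefore fits into one block for large $c_2$. We also take $c_2$ large enough that $\nu(1-\frac1{2\nu})^\tau\le\frac14$.

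Fix a $(\kappa,\gamma)$-strongly stable gain $K^\star$. In parts (I)–(III), condition on a history in $\mathcal E_0$.

**(I) The benchmark.** Replacing $\Theta$ by $\hat\Theta$ changes the matrix $L$ in Definition 1 by at most $2\kappa^2\|\hat\Theta-\Theta\|\le\gamma/2$. So $K^\star$ is $(\kappa,\gamma/2)$-strongly stable for $\hat\Theta$.

Its stationary state–input covariance $\Sigma^\star$ in that model has norm at most $2\kappa^2\cdot2\kappa^2/\gamma=\nu$. Hence $\Sigma^\star\in\mathcal S$, and the policy of $\Sigma^\star$ is $u=K^\star x$. The recursion in Lemma 10, applied to an independent benchmark trajectory starting at zero, gives
$$\sum_{t=T_s}^TL_t\bullet\Sigma^\star\le J_T(K^\star)+O(mCT^{2/3}).$$

**(II) Online gradient descent.** For $N$ linear losses, projected online gradient descent with a tuned step size has regret at most $\sqrt N$ times the diameter times the bound on the gradient norms [20]. Here $N\le T/\tau+1$, the Frobenius diameter is $O(\sqrt d)$, and the gradients have Frobenius norm $O(mC\tau)$. Rounding changes each block loss by $O(mC)$. If $\Sigma_t$ is the point used in round $t$, then
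$$\sum_{t=T_s}^TL_t\bullet(\Sigma_t-\Sigma^\star)\le mC\,e^{O(\ell)}T^{2/3}.$$

**(III) Switching between policies.** By Lemma 10, the second moment after $i$ blocks has norm at most $4^{-i}\|x_{j,T_s}\|^2+O(1)$. The expected cost of Step 4 therefore exceeds $\sum_tL_t\bullet\Sigma_t$ by at most
$$O(mC)\big(\|x_{j,T_s}\|^2+T/\tau+T^{2/3}\big).$$
Combine these three bounds with Lemma 9. Conditional on any history in $\mathcal E_0$, the expected total cost without the safeguard is at most
$$J_T(K^\star)+mC\,e^{O(\lambda)}\omega^2T^{2/3}.\tag{7}$$

**(IV) The safeguard.** On $\mathcal E$, Lemma 9 and the bound on $\|F^i\|$ keep all states and inputs below $e^{O(\lambda)}\omega T^{1/3}$. The hidden constant does not depend on $\omega$. For large $c_3$, the safeguard is thus never used on $\mathcal E$. Since costs are nonnegative, (7) bounds the contribution of $\mathcal E$ to the true expected cost.

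On an arbitrary outcome, let $\bar w=\max\{\bar X,\max_{t\le T}\|w_{j,t}\|\}$. By Lemma 1, a run with $\omega'\ge\bar w$ is never restarted, and no run is restarted in its first round. So in the round before any run begins, the state and input have norm at most $\Gamma\bar w$. Every run therefore has $\omega'\le3\vartheta\Gamma\bar w$. All states and inputs of agent $j$ are then at most $3\vartheta\Gamma^2\bar w$ in norm, whatever the other agents do.

Gaussian moment and tail bounds give
$$\mathbb E\bar w^4\le\bar X^4+3d^2T,\qquad\Pr(\mathcal E^c)\le2mT\,2^{d/2}e^{-\omega^2/4}.$$
By the Cauchy–Schwarz inequality, $\mathcal E^c$ contributes at most
$$18\vartheta^2mCT\,\Gamma^4\sqrt{\mathbb E\bar w^4\,\Pr(\mathcal E^c)}\le mC$$
for large $c_4$. Finally, $\omega^2\le e^{O(\ell)}\log T$. Substituting this into (7) and taking the infimum over $K^\star$ proves the theorem. ∎
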